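\documentclass[runningheads]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\Spec}{Spec}

\begin{document}
\title{A Nearly Tight Cubic Bound for Subspace Avoidance in Dynamic Programming Formulations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Subspace Avoidance in Dynamic Programs}
\institute{}
\maketitle

\begin{abstract}
K\"onemann and Toth compute the nucleolus of a cooperative game by turning an integral hypergraph dynamic program for a set $\cX\subseteq\{0,1\}^n$ into dynamic programs for the part of $\cX$ outside a linear subspace. We determine the worst-case increase in size caused by this step, up to logarithmic factors. A factor of $O(n^3)$ always suffices. For some programs of polynomial size and a single hyperplane, a factor of $n^3/(\log n)^{O(1)}$ is necessary, however the new integral program is constructed. The hard instance occurs in the second round of the Maschler--Peleg--Shapley Scheme for a game with a non-empty core. We also show that the worst-case factor for one congruency constraint modulo $p$ is $\Theta(p^2)$. The lower bounds are unconditional. They concern the size of formulations, not the running time of arbitrary algorithms.
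\keywords{Dynamic Programming \and Lower Bounds \and Nucleolus \and Additive Combinatorics}
\end{abstract}

\section{Introduction and Related Work}

A \emph{cooperative game} consists of players $[n]=\{1,\dots,n\}$ and a value $\nu(S)$ for each coalition $S\subseteq[n]$. The \emph{nucleolus} is a classical rule for dividing $\nu([n])$ among the players. The standard way to compute it repeatedly asks for the least satisfied coalition among those whose incidence vectors lie outside a given linear subspace.

K\"onemann and Toth~\cite{KT} showed that this side condition can be built into any integral dynamic program. Let a hypergraph $H$ generate $\cX\subseteq\{0,1\}^n$ and let $\cL$ be a subspace. They cover $\cX\setminus\cL$ by $O(n^6)$ sets, each cut out of $\cX$ by a congruence modulo a prime $p$ of polynomial size. They generate each of these sets with at most $p^3|V(H)||E(H)|$ arcs.

This paper asks how far that construction can be improved. One might hope that the congruences are only a device of the proof, and that a direct construction would be far smaller. Our main result shows that the right factor is cubic.

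\begin{theorem}\label{th:main}
\begin{enumerate}
\item[(a)] Let $\cX\subseteq\{0,1\}^n$ be generated by an integral dynamic program of size $s$, and let $\cL\not\supseteq\cX$ be a linear subspace. Then $\cX\setminus\cL$ is generated, with the same objective values, by an integral dynamic program of size $O(n^3s)$.
\item[(b)] For every sufficiently large $n$ there are a set $\cX\subseteq\{0,1\}^n$, generated by an integral dynamic program of size $s\le n^{11}$, and a linear hyperplane $\cL$, such that every integral dynamic program generating $\cX\setminus\cL$ has size $\Omega(n^3s/\log^{60}n)$.
\end{enumerate}
\end{theorem}

Part (a), proved in Section~\ref{sec:dp}, tracks $n+1$ linear forms modulo one prime of size $O(n)$. Part (b) is our main contribution and occupies Sections~\ref{sec:boxes} and~\ref{sec:rigid}. It makes no assumption on how the new program is related to the old one. It also bounds the total size of any family of programs whose generated sets have union $\cX\setminus\cL$. Thus passing through congruences is optimal up to logarithmic factors. We have not tried to reduce the power of the logarithm.

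In Section~\ref{sec:app} we show that the hard instance really arises in the computation of a nucleolus.

\begin{theorem}\label{th:game}
For every sufficiently large $n$ there is an $n$-player game with a non-empty core and the following property. At every allocation, the minimum excess coalition problem has an integral dynamic programming formulation of size $s=O(n^{11})$. Its restriction to the coalitions not fixed by the leastcore requires integral formulations of size $\Omega(n^3s/\log^{60}n)$.
\end{theorem}

A much easier argument settles the exponent of $p$ in the congruency theorem of~\cite{KT}.

\begin{theorem}\label{th:cong}
Let $p\ge2$ be an integer. Adding a feasible congruency constraint modulo $p$ multiplies the size of an integral dynamic program by $O(p^2)$. For every integer $R\ge p$ there are an integral dynamic program of size $O(R^2)$ and a congruency constraint modulo $p$ such that every integral dynamic program for the constrained set has size at least $p^2R^2$.
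\end{theorem}

\subsection{The Nucleolus}

The \emph{excess} of a coalition $S$ at an allocation $x\in\R^n$ is $x(S)-\nu(S)$. The \emph{minimum excess coalition problem} is to maximize $\nu(S)-x(S)$ over $S$. An \emph{imputation} satisfies $x([n])=\nu([n])$ and $x_i\ge\nu(\{i\})$ for all $i$. The \emph{core} consists of the imputations with no negative excess. The nucleolus~\cite{Sch} is the imputation whose non-decreasing list of excesses is lexicographically largest.

The MPS Scheme of Maschler, Peleg and Shapley~\cite{MPS} first maximizes the minimum excess. The optimal imputations form the \emph{leastcore}. A coalition $S$ is \emph{fixed} if $x(S)$ is constant on the current set of optimal imputations. Each later round maximizes, over that set, the minimum excess of the unfixed coalitions. The fixed coalitions are those in a linear subspace, so the separation problem of each later round is a subspace avoidance problem.

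\subsection{Computing the Nucleolus by Avoiding Subspaces}

Pashkovich~\cite{Pash} introduced the reduction from subspace avoidance to congruences, for weighted voting games. K\"onemann and Toth~\cite{KT} extended it to the hypergraph model of Martin, Rardin and Campbell~\cite{MRC}, and applied it to $b$-matching games of bounded treewidth. Their framework also applies to certain production games~\cite{BOS}. More recently, Lu, Xiao and Fang~\cite{LXF} used subspace avoidance for flow games with public arcs, and Ebert and Ellerbrock~\cite{EE} approached the nucleolus through optimization under a non-zero constraint. These works concern polynomial-time solvability. We know of no earlier superlinear lower bound on the factor in Theorem~\ref{th:main}.

\subsection{Lower Bounds for Dynamic Programs}

Dynamic programs are closely related to tropical circuits~\cite{Juk15}. We borrow two tools from that area. One is the product structure of the solutions passing through a gate~\cite{Juk15,JS}. The other is the use of Sidon sets~\cite{GS,Juk16}. The lower bound in Theorem~\ref{th:cong} is a direct application of these tools. For Theorem~\ref{th:main} they only reduce the problem to a question about sums of integers.

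The three factors of $n$ then arise as follows. Confirming that a sum of about $n$ large integers misses a target takes about $n$ independent tests. Each test must locate each summand to a precision of about $1/n$. Combining two summands at this precision takes about $n^2$ arcs. The difficulty is that an arbitrary program comes with no notion of a test, and that one arc might serve many tests. We extract the tests as Fourier characters by Bogolyubov's method (see~\cite{TV}). We limit sharing by a version of Chang's lemma~\cite{Chang} for random weights, and we obtain the precision from Kneser's theorem~\cite{Kne}.

Throughout, logarithms are binary, and $\|x\|$ is the distance from the real number $x$ to the nearest integer.

\section{Dynamic Programming}\label{sec:dp}

Let $H$ be an acyclic directed hypergraph with a \emph{root} from which every node can be reached. An arc $(u,S)$ has a \emph{tail} $u$ and a non-empty set $S$ of \emph{heads}. A node with no outgoing arc is a \emph{sink}. A \emph{hyperpath from $u$} is empty if $u$ is a sink. Otherwise it consists of one arc leaving $u$ and a hyperpath from each head of that arc.

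We call $H$ \emph{integral} if distinct heads of an arc have no common descendant, where a node counts as its own descendant. In that case every hyperpath is a tree, and its part below a node $u$ can be exchanged for any other hyperpath from $u$.

\begin{definition}
A \emph{dynamic program} $(H,g,c)$ assigns to each hyperpath $P$ from the root a point $g(P)=g_0+\sum_{e\in P}g_e\in\R^n$ and a value $c(P)=c_0+\sum_{e\in P}c_e\in\R$. It \emph{generates} the set $\cX$ of all the points $g(P)$. It is a \emph{formulation} of $\max\{f(x):x\in\cX\}$ if $f(x)=\max\{c(P):g(P)=x\}$ for all $x\in\cX$. Its \emph{size} is $\sum_{(u,S)\in E(H)}|S|$.
\end{definition}

The vectors $g_e$ are arbitrary and may have negative entries. This is the model of~\cite{KT}, except that we use a single root and allow parallel arcs. Both changes affect the size by a constant factor. We count heads rather than arcs so that the size reflects the whole hypergraph.

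An arc with $d\ge3$ heads can be subdivided into $d-1$ arcs with two heads, preserving integrality~\cite{KT}. So a program of size $s$ can be made \emph{binary}, with at most $s$ arcs and at most two heads per arc. A union of generated sets is generated by placing a new root above disjoint copies of the programs.

For a node $u$, let $Y_u$ be the set of sums $\sum_{e\in P}g_e$ over hyperpaths $P$ from $u$. Let $O_u$ be the set of vectors obtained from $g(P)$, for hyperpaths $P$ from the root through $u$, by leaving out the part of $P$ below $u$. By the exchange property, an integral program satisfies
\begin{equation}\label{eq:exchange}
O_u+Y_u\subseteq\cX .
\end{equation}

\subsection{The Upper Bounds}

We first save a factor of $p$ in the construction of~\cite{KT}, by noting that the residues at the heads of an arc determine the residue at its tail.

\begin{lemma}\label{lem:mod}
Let $\cX\subseteq\{0,1\}^n$ be generated by an integral dynamic program of size $s$. Let $p\ge2$, $v\in\Z^n$ and $K\subseteq\Z_p$. If $\{x\in\cX: v\cdot x \bmod p\in K\}$ is non-empty, then it is generated, with the same objective values, by an integral dynamic program of size $O(p^2s)$.
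\end{lemma}

\begin{proof}
Make the program binary. By~\eqref{eq:exchange}, the numbers $v\cdot y$ with $y\in Y_u$ differ by integers, so they take at most $p$ values in $\R/p\Z$. Create a node $(u,r)$ for each such value $r$. For each arc $e=(u,\{u_1,u_2\})$ and all nodes $(u_1,r_1)$ and $(u_2,r_2)$, create a copy of $e$ with these heads and with tail $(u,\,v\cdot g_e+r_1+r_2)$. Treat arcs with one head in the same way.

By induction, the hyperpaths from $(u,r)$ correspond to the hyperpaths from $u$ with residue $r$. Descendants project to descendants, so integrality is preserved. Finally, join a new root to those copies of the old root for which $r+v\cdot g_0\in K$, and delete unreachable nodes. $\blacksquare$
\end{proof}

The next lemma replaces the many primes of~\cite{Pash,KT} by one modulus. Its proof rounds a random multiple of a normal vector, a device familiar from almost linear hashing~\cite{BDP}.

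\begin{lemma}\label{lem:oneprime}
Let $\cL\subseteq\R^n$ be a linear subspace and let $p\ge5n$ be an integer. There are $v^1,\dots,v^{n+1}\in\Z^n$ such that a point $x\in\{0,1\}^n$ lies outside $\cL$ if and only if $\|v^j\cdot x/p\|>1/10$ for some $j$.
\end{lemma}

\begin{proof}
A generic $w\in\cL^\perp$ has $w\cdot x\ne0$ for all $x\in\{0,1\}^n\setminus\cL$. If $\rho$ is uniform in a long enough real interval, then each such $x$ satisfies $\|\rho\, w\cdot x\|>1/5$ with probability at least $1/2$. By a union bound there are $\rho_1,\dots,\rho_{n+1}$ such that each such $x$ satisfies this inequality for some $\rho_j$.

Obtain $v^j$ by rounding each entry of $p\rho_jw$ to a nearest integer. For every $x\in\{0,1\}^n$ we have $|v^j\cdot x/p-\rho_jw\cdot x|\le n/(2p)\le1/10$, which gives both directions. $\blacksquare$
\end{proof}

Take a prime $p\in[5n,10n]$, apply Lemma~\ref{lem:mod} to each $v^j$, and form the union. This proves Theorem~\ref{th:main}(a).

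\section{Certifying a Non-Zero Sum with Boxes}\label{sec:boxes}

This section contains the arithmetic part of the lower bound. The integer $k$ is assumed to be sufficiently large in all estimates. Put
\[
\lambda=\lceil\log k\rceil,\quad t=\lambda^2,\quad \tau=\lambda^6,\quad b=2\tau,\quad m=\lfloor k/100\rfloor,\quad Z=6^m,\quad M=10^\tau Z .
\]
Fix a prime $q$ with $k^2M<q\le2k^2M$. Note that $q\le2^{k/20}$.

There are $k$ \emph{gadgets}. The \emph{scale} of gadget $i$ is $M_i=10^jZ$, where $j\in[\tau]$ and $j\equiv i\pmod\tau$. Gadget $i$ has weight vectors $\alpha_i\in[M]^b$ and $\beta_i\in[M_i]^b$.

An \emph{assignment} $d=(d_1,\dots,d_k)$ gives each gadget a pair $d_i=((a_i,y_i),(a_i',y_i'))$, where $a_i,y_i,a_i',y_i'\in\{0,1\}^b$. We call $(a_i,y_i)$ the \emph{left string} and $(a_i',y_i')$ the \emph{right string}. The weight of $d$ is
\[
G(d)=\sum_{i=1}^k\big(\alpha_i\cdot(a_i-a_i')+\beta_i\cdot(y_i+y_i')\big),\qquad\text{so that } |G(d)|\le3kbM .
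\]
A \emph{box} is a product $D\times D'$ of a set of left strings and a set of right strings.

\begin{definition}\label{def:cert}
Families of boxes $\cB_1,\dots,\cB_k$ form a \emph{certificate system} if the following holds for every assignment $d$ and every $\eta\in\{0,\dots,2^k-1\}$ with $G(d)\ne\eta$. For all but at most one $i$ we can select a box of $\cB_i$ containing $d_i$, so that no simultaneous replacement of these $d_i$ by elements of their selected boxes gives weight $\eta$.
\end{definition}

\begin{theorem}\label{th:boxes}
For all large $k$ there are weights for which every certificate system satisfies $\sum_i|\cB_i|>k^4/\lambda^{33}$.
\end{theorem}

\subsection{Random Weights}

Choose all entries of all $\alpha_i$ and $\beta_i$ independently and uniformly from their ranges. We use two facts, each proved by choosing pivot coordinates.
\begin{enumerate}
\item[(F1)] A $j$-dimensional subspace of $\R^b$ contains at most $2^j$ points of $\{0,1\}^b$. Hence a set of $f\ge 2^j$ such points contains at least $(f-2^j)^j$ linearly independent ordered $j$-tuples.
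\item[(F2)] Let $w$ be uniform in $[M']^b$, where $M'<q$. A linear map of rank $j$, over $\R$ or over $\Z_q$, takes any given value at $w$ with probability at most $(M')^{-j}$.
\end{enumerate}

The \emph{density} of $E\subseteq\{0,1\}^b$ is $|E|/2^b$, and $E$ is \emph{dense} if its density is at least $k^{-6}$. Write $\chi(x)=\exp(2\pi\sqrt{-1}\,x/q)$ and define
\[
\Spec_i(E)=\Big\{\theta\in\Z_q:\ \Big|\frac1{|E|}\sum_{a\in E}\chi(\theta\,\alpha_i\cdot a)\Big|\ge\frac12\Big\}.
\]
A \emph{collection} $\cE$ is a set of pairs $(i,E)$ with $E$ dense. We call $\theta$ \emph{popular} for $\cE$ if there are at least $k/20$ gadgets $i$ such that $\theta\in\Spec_i(E)$ for some $(i,E)\in\cE$. The popular elements play the role of the tests, as Bogolyubov's argument shows.

\begin{lemma}\label{lem:bog}
Let $\cE$ be a collection, let $I$ be a set of at least $k/10$ gadgets, and let $(i,E_i)\in\cE$ for $i\in I$. Suppose that the integer $h$ satisfies $\|\theta h/q\|\le1/4$ for all popular $\theta$. Then $h\equiv\sum_{i\in I}\alpha_i\cdot(\tilde a_i-\tilde a_i')\pmod q$ for some $\tilde a_i,\tilde a_i'\in E_i$.
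\end{lemma}

\begin{proof}
Choose all $\tilde a_i,\tilde a_i'\in E_i$ independently and uniformly. The congruence holds with probability
\[
\frac1q\sum_{\theta\in\Z_q}\cos(2\pi\theta h/q)\prod_{i\in I}\Big|\frac1{|E_i|}\sum_{a\in E_i}\chi(\theta\,\alpha_i\cdot a)\Big|^2 .
\]
The term $\theta=0$ of the sum equals $1$, and all popular terms are non-negative. Any other $\theta$ lies outside $\Spec_i(E_i)$ for at least $k/20$ indices $i\in I$, so its term has absolute value at most $4^{-k/20}\le q^{-2}$. Hence the probability is positive. $\blacksquare$
\end{proof}

Divide $[0,1)$ into $2^{\lambda^3}$ equal half-open intervals. For $\Gamma\subseteq\Z_q$, two integers $h,h'$ lie in the same \emph{$\Gamma$-cell} if, for every $\gamma\in\Gamma$, the fractional parts of $\gamma h/q$ and $\gamma h'/q$ lie in the same interval. There are at most $2^{\lambda^3|\Gamma|}$ cells.

The following lemma limits sharing. It says that $r$ sets per gadget can serve only $O(rt)$ independent tests, even if the sets are chosen after the weights.

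\begin{lemma}\label{lem:chang}
With probability $1-o(1)$ the following holds. For every integer $r\ge1$ and every collection $\cE$ of at most $rk$ pairs, there is $\Gamma\subseteq\Z_q$ with $|\Gamma|\le40rt$ such that
\[
\|\theta(h-h')/q\|\le k^{-2}
\]
whenever $\theta$ is popular for $\cE$ and $h,h'$ lie in the same $\Gamma$-cell.
\end{lemma}

\begin{proof}
Call $\Theta\subseteq\Z_q$ \emph{free} if $\sum_{\theta\in\Theta}n_\theta\theta=0$, with integers $|n_\theta|\le t$, forces all $n_\theta=0$. The subset sums of a free set are distinct, so it has at most $\log q\le k$ elements. We show that, with probability $1-o(1)$, no collection of at most $rk$ pairs has a free set of $40rt$ or more popular elements, for any $r$.

\paragraph{Patterns.}
Suppose that $\Theta$ is such a set, and let $\kappa=|\Theta|\ge40rt$. In each gadget $i$, assign every $\theta\in\Theta$ for which this is possible to one pair $(i,E)\in\cE$ with $\theta\in\Spec_i(E)$. This makes at least $\kappa k/20$ assignments. Split the elements assigned to each pair into \emph{groups} of size $t$, discarding fewer than $t$ per pair. The total number $U$ of groups satisfies
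\[
tU\ge\kappa k/20-rkt\ge\kappa k/40 .
\]
For each $\theta$ in a group of $(i,E)$, choose a fourth root of unity $\zeta_\theta$ such that $\operatorname{Re}(\zeta_\theta\chi(\theta\,\alpha_i\cdot a))$ has mean at least $1/3$ over $a\in E$.

The set $\Theta$, its disjoint groups in each gadget, and the roots of unity form a \emph{pattern}. A pattern does not record the sets $E$. For given $\kappa$ there are at most $q^\kappa(4\kappa+1)^{\kappa k}\le(10k)^{\kappa k}$ patterns.

For a group $T$ in gadget $i$, define the Riesz product and the non-negative random variable
\[
\Pi_T(x)=\prod_{\theta\in T}\Big(1+\tfrac16\operatorname{Re}\big(\zeta_\theta\chi(\theta x)\big)\Big),\qquad
\Phi_T=2^{-bt}\sum_{(a^1,\dots,a^t)}\ \prod_{j=1}^t\Pi_T(\alpha_i\cdot a^j).
\]
The sum is over the $t$-tuples in $\{0,1\}^b$ that are linearly independent over $\R$.

\paragraph{If the pattern occurs, each $\Phi_T$ is large.}
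For $|x|\le1/6$ we have $x-x^2\le\ln(1+x)\le x$. So $\ln\Pi_T(\alpha_i\cdot a)$ never exceeds $t/6$, and its mean over $a\in E$ is at least $t/36$. It is therefore at least $t/72$ on a twelfth of $E$ or more. Since $E$ is dense and $2^t\le k^{-6}2^b/24$, fact (F1) gives
\begin{equation}\label{eq:phi}
\Phi_T\ge\big(k^{-6}e^{t/72}/24\big)^t .
\end{equation}

\paragraph{The product of the $\Phi_T$ has small expectation.}
Fix a pattern and a gadget $i$ with $u$ groups. For each of these groups $T$, fix an independent tuple $(a^{T,1},\dots,a^{T,t})$, and consider
\[
\Psi=\prod_T\prod_{j=1}^t\Pi_T(\alpha_i\cdot a^{T,j})\ge0 .
\]
Expanding the product writes $\Psi$ as a combination of the characters $\chi(\alpha_i\cdot\xi)$ with
\[
\xi=\sum_T\sum_{\theta\in T}\theta\sum_{j=1}^t\varepsilon_{\theta,j}\,a^{T,j}\in\Z_q^b,\qquad\varepsilon_{\theta,j}\in\{0,\pm1\}.
\]
Each innermost sum is an integer vector with entries of absolute value at most $t$. If $\xi=0$, then freeness, applied in each coordinate, shows that all these vectors vanish. Linear independence then gives $\varepsilon=0$. So $\Psi$ would have mean $1$ if $\alpha_i$ were uniform in $\Z_q^b$.

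Now $\Psi$ depends on $\alpha_i$ only through a linear map over $\Z_q$ of rank at most $ut$. By (F2), its true mean is at most $(q/M)^{ut}\le(2k^2)^{ut}$. Summing over the tuples and using the independence of the gadgets, we find that the product of all $U$ variables $\Phi_T$ has mean at most $(2k^2)^{tU}$.

By Markov's inequality, \eqref{eq:phi} holds for all groups of the pattern with probability at most
\[
\big(48k^8e^{-t/72}\big)^{tU}\le e^{-t^2U/100}\le e^{-t\kappa k/4000}.
\]
As $t=\lambda^2$, we have $\sum_{\kappa\ge1}(10k)^{\kappa k}e^{-t\kappa k/4000}=o(1)$. This proves the claim about free sets.

\paragraph{Constructing $\Gamma$.}
Given $\cE$, let $\Theta$ be a maximal free set of popular elements, so $|\Theta|\le40rt$. Put $\Gamma=(t!)^{-1}\Theta\subseteq\Z_q$. By maximality, every popular $\theta$ has a multiple $j\theta$, with $1\le j\le t$, that is an integer combination of $\Theta$ with coefficients of absolute value at most $t$. Since $j$ divides $t!$, the element $\theta$ is an integer combination of $\Gamma$ with coefficients of absolute value at most $t\cdot t!$. For $h,h'$ in the same cell it follows that
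$\|\theta(h-h')/q\|\le k\cdot t\cdot t!\cdot2^{-\lambda^3}\le k^{-2}$. $\blacksquare$
\end{proof}

The weights $\beta_i\cdot y$ form a very sparse set of integers. The next lemma will let us treat them as a dense set. Call gadget $i$ \emph{$\Gamma$-regular} if, for every $\Gamma$-cell $C$, the set $\{y\in\{0,1\}^b:\beta_i\cdot y\in C\}$ has density at most
\[
2\,|C\cap[0,bM_i]|/M_i+2^{-\tau}.
\]

\begin{lemma}\label{lem:regular}
With probability $1-o(1)$, for every $\Gamma\subseteq\Z_q$ with $|\Gamma|\le40t$, all but at most $k/100$ gadgets are $\Gamma$-regular.
\end{lemma}

\begin{proof}
Fix $\Gamma$, $i$ and $C$, and let $\mu=|C\cap[0,bM_i]|/M_i$. If $\mu=0$ the set in question is empty, so assume $\mu>0$. Count the linearly independent $\tau$-tuples in $\{0,1\}^b$ whose weights all lie in $C$. By (F2) the expected count is at most $(\mu2^b)^\tau$. If $C$ violates regularity, then (F1) and $b=2\tau$ show that the count is at least $(2\mu2^b)^\tau$. This has probability at most $2^{-\tau}$.

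There are at most $2^{40\lambda^5}$ cells. So each gadget fails to be $\Gamma$-regular with probability at most $2^{-\tau/2}$, independently of the others. A union bound over $\Gamma$ and over the set of failing gadgets gives total probability at most $2^{40tk}\cdot2^k\cdot2^{-\tau k/200}=o(1)$. $\blacksquare$
\end{proof}

\subsection{Counting the Boxes}

We use Kneser's theorem~\cite{Kne} in the following form. Let $S_1,\dots,S_f$ be non-empty subsets of a finite abelian group, let $S=S_1+\dots+S_f$, and let $\Lambda=\{x:x+S=S\}$. Then
\[
|S|\ge|S_1|+\dots+|S_f|-(f-1)|\Lambda| .
\]
We also use the bound $\operatorname{lcm}(1,\dots,m)\le3^m$ of Hanson~\cite{Han}.

\begin{proof}[of Theorem~\ref{th:boxes}]
Fix weights satisfying Lemmas~\ref{lem:chang} and~\ref{lem:regular}. Suppose that some certificate system has at most $k^4/\lambda^{33}$ boxes. Put $\delta=\lambda^{13}/k$.

\paragraph{Choosing the assignment.}
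Choose all $a_i,y_i,y_i'$ independently and uniformly, and set $a_i'=a_i$. A box $D\times D'\in\cB_i$ containing $d_i$ has three \emph{sections},
\[
E=\{a:(a,y_i)\in D,\ (a,y_i')\in D'\},\qquad F=\{y:(a_i,y)\in D\},\qquad F'=\{y:(a_i,y)\in D'\}.
\]
Call such a box \emph{thin} if both $F$ and $F'$ have density less than $\delta$.

Condition on $y_i$ and $y_i'$. This fixes $E$, and the box contains $d_i$ exactly when $a_i\in E$. So a given box contains $d_i$ and has a non-dense section $E$ with probability at most $k^{-6}$. Conditioning on $a_i$ instead shows that it contains $d_i$ and is thin with probability at most $\delta^2$. By a union bound and Markov's inequality, we can fix $d$ with two properties:
\begin{itemize}
\item for all $i$, every box of $\cB_i$ containing $d_i$ has a dense section $E$;
\item in total, at most $2k^2/\lambda^7$ of these boxes are thin.
\end{itemize}

\paragraph{Choosing the target.}
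Let $\cE^*$ consist of the pairs $(i,E)$ given by the thin boxes. Lemma~\ref{lem:chang} with $r=\lceil2k/\lambda^7\rceil$ gives a set $\Gamma^*$ with at most $2^{120k/\lambda^2}<2^m$ cells. Two of the numbers $j\cdot\operatorname{lcm}(1,\dots,m)$, for $0\le j\le2^m$, lie in the same cell. Let $z$ be their positive difference. Then $z\le Z$, every positive integer up to $m$ divides $z$, and
\begin{equation}\label{eq:z}
\|\theta z/q\|\le k^{-2}\quad\text{for all $\theta$ popular for }\cE^* .
\end{equation}

Let $\eta=G(d)+z$. Since $a_i'=a_i$, we have $G(d)\ge0$, and so $0<\eta<q<2^k$. Select boxes for $d$ and $\eta$ as in Definition~\ref{def:cert}, and write $E_i,F_i,F_i'$ for their sections.

We will find a replacement inside these boxes that changes the weight by $z$ modulo $q$. Since $6kbM+Z<q$, the change is then exactly $z$, which is a contradiction. Note that for $\tilde a,\tilde a'\in E_i$, the pair $((\tilde a,y_i),(\tilde a',y_i'))$ lies in the selected box and changes the weight by $\alpha_i\cdot(\tilde a-\tilde a')$.

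\paragraph{Case 1: at least $k/10$ selected boxes are thin.}
Let $I$ be the set of their gadgets. By~\eqref{eq:z}, Lemma~\ref{lem:bog} applies to $\cE^*$, $I$ and $h=z$. It gives the required replacement.

\paragraph{Case 2: fewer than $k/10$ selected boxes are thin.}
Let $I$ be any set of $\lceil k/10\rceil$ gadgets with a selected box, and let $\cE=\{(i,E_i):i\in I\}$. Lemma~\ref{lem:chang} with $r=1$ gives a set $\Gamma$ with $|\Gamma|\le40t$, and hence with at most $2^{40\lambda^5}$ cells. Call an integer \emph{short} if it is the difference of two integers in the same $\Gamma$-cell. By Lemma~\ref{lem:bog}, the gadgets of $I$ can change the weight, modulo $q$, by any sum of at most $k^2/4$ short integers.

Call a gadget \emph{available} if it lies outside $I$, is $\Gamma$-regular, and has a selected box that is not thin. At least $k/2$ gadgets are available. The strings $y_i$ and $y_i'$ enter $G$ in the same way, so we may assume that $F_i$ has density at least $\delta$ in each of them.

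Call a scale \emph{rich} if at least $k/(4\tau)$ available gadgets have that scale. Each scale belongs to at most $2k/\tau$ gadgets, so at least $\tau/8>40\lambda^5$ scales are rich. Hence two different sets of rich scales have their sums in the same cell. The scales grow by factors of $10$, so the positive difference $Q$ of these sums satisfies
\[
M'/2\le Q\le2M'
\]
for some rich scale $M'$. Moreover $Q$ is short. Let $J$ be the set of available gadgets of scale $M'$.

For $i\in J$, let $W_i$ be the set of integers in $[0,bM']$ that share a cell with $\beta_i\cdot y$ for some $y\in F_i$. Summing the regularity bound over these cells gives
\[
\delta\le2|W_i|/M'+2^{40\lambda^5-\tau},
\]
so $|W_i|\ge\delta M'/4$. Let $S_i\subseteq\Z_Q$ be the reduction of $W_i-\beta_i\cdot y_i$ modulo $Q$. Since $y_i\in F_i$, we have $0\in S_i$. Each residue class meets $[0,bM']$ in at most $3b$ integers, and therefore
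\[
|S_i|\ge\frac{\delta M'}{12b}\ge\frac{\lambda^7}{48k}\,Q .
\]

Apply Kneser's theorem to $S=\sum_{i\in J}S_i$. If $|\Lambda|\le\lambda^7Q/(96k)$, then
\[
|S|\ge|J|\cdot\frac{\lambda^7Q}{96k}\ge\frac{\lambda Q}{384}>Q,
\]
which is impossible. So $\Lambda$ has index less than $96k/\lambda^7\le m$ in $\Z_Q$. This index divides $z$, so $z\bmod Q\in\Lambda$. Since $0\in S$, we have $\Lambda\subseteq S$. Thus
\[
z=\sum_{i\in J}(w_i-\beta_i\cdot y_i)+jQ
\]
for some $w_i\in W_i$ and some integer $j$, and $|j|\le(Z+kbM')/Q\le2kb+2$.

Choose $\tilde y_i\in F_i$ such that $\beta_i\cdot\tilde y_i$ lies in the cell of $w_i$. Replacing $y_i$ by $\tilde y_i$ for all $i\in J$ stays inside the selected boxes. It changes the weight by $z-h$, where
\[
h=\sum_{i\in J}(w_i-\beta_i\cdot\tilde y_i)+jQ .
\]
This is a sum of at most $k+2kb+2\le k^2/4$ short integers. The gadgets of $I$ therefore supply the remaining change $h$ modulo $q$, and we again have the required replacement. $\blacksquare$
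\end{proof}

\section{From Dynamic Programs to Boxes}\label{sec:rigid}

We now construct $\cX$ and $\cL$ so that every dynamic program for $\cX\setminus\cL$ must contain a certificate system many times over.

\subsection{Blocks}

A set of vectors is a \emph{Sidon set} if $x+y=x'+y'$ implies $\{x,y\}=\{x',y'\}$ for its elements. The unit vectors form a Sidon set.

A shorter example is due to Lindstr\"om~\cite{Lin}. Identify $\{0,1\}^\ell$ with the field of order $2^\ell$, and encode $\xi$ as $(\xi,\xi^3)\in\{0,1\}^{2\ell}$. For $\xi\ne\xi'$, the field elements $\xi+\xi'$ and $\xi^3+\xi'^3$ determine $\xi\xi'$, and hence the pair. Twice a $0/1$ vector has only one representation as a sum of two $0/1$ vectors. So the codewords form a Sidon set in $\R^{2\ell}$.

Suppose that the coordinates are partitioned into \emph{blocks}. Consider a binary integral program generating a set $\cY$ whose projection to each block is a Sidon set. For a node $u$, let $\var(u)$ be the set of blocks on which $Y_u$ is not constant. For an arc $e=(u,\{u_1,u_2\})$, the points generated through $e$ form the set
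\[
\cY_e=O_u+g_e+Y_{u_1}+Y_{u_2}.
\]
The \emph{parts} of $e$ are $V_1=\var(u_1)$, $V_2=\var(u_2)$, and the set $V_0$ of all other blocks. If $e$ has one head, take $Y_{u_2}=\{0\}$ and $V_2=\emptyset$.

\begin{lemma}\label{lem:product}
The parts $V_1$ and $V_2$ are disjoint subsets of $\var(u)$. Every block of $\var(u)\setminus(V_1\cup V_2)$ is constant on $\cY_e$. The set $\cY_e$ is the Cartesian product of its projections to $V_0$, $V_1$ and $V_2$.
\end{lemma}

\begin{proof}
If a sum of two non-empty sets lies in a Sidon set, then one of them is a singleton. This follows from the identity $(x+y)+(x'+y')=(x+y')+(x'+y)$. So each block varies in at most one of $O_u$, $Y_{u_1}$ and $Y_{u_2}$, which gives disjointness and the product structure. By~\eqref{eq:exchange}, each block also varies in at most one of $O_u$ and $Y_u$, which gives the second claim. The inclusions hold because $g_e+Y_{u_1}+Y_{u_2}\subseteq Y_u$. $\blacksquare$
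\end{proof}

We record two consequences.
\begin{enumerate}
\item[(P1)] In a hyperpath, the set $\var$ of a node contains that of each node below it. Two nodes of which neither is below the other have disjoint sets $\var$.
\item[(P2)] If a quantity can be read from the blocks in one part of $e$, and also from the blocks outside that part, then it is constant on $\cY_e$.
\end{enumerate}

\begin{lemma}\label{lem:key}
Let $A,B,C$ be disjoint non-empty sets of blocks, none of which is constant on $\cY$. Suppose that each of the three sets has a \emph{label}, a function on $\cY$ that can be read from any single block of the set. Suppose also that any two labels determine the third. Then every hyperpath from the root has an arc $e$, with tail $u$, such that
\begin{enumerate}
\item $\var(u)$ meets at least two of $A,B,C$, while each of $V_1,V_2$ meets at most one, and
\item all three labels are constant on $\cY_e$.
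\end{enumerate}
\end{lemma}

\begin{proof}
The set $\var$ of the root meets all three sets, and that of a sink meets none. Let $u$ be a lowest node of the hyperpath for which $\var(u)$ meets at least two, and let $e$ be its arc. This gives the first claim.

Suppose that $\var(u)$ contains a block of $A$. By Lemma~\ref{lem:product}, this block is either constant on $\cY_e$, or lies in a part $V_1$ or $V_2$ that misses $B\cup C$. In the second case (P2) applies. In both cases the label of $A$ is constant on $\cY_e$. The same holds for $B$ and $C$. So two labels are constant, and hence all three are. $\blacksquare$
\end{proof}

\subsection{The Hard Instance}

Take the weights of Theorem~\ref{th:boxes} and put $R=k^5$. A point of $\cX$ is specified by an arbitrary assignment $d$, an arbitrary $\eta\in\{0,\dots,2^k-1\}$, and an arbitrary \emph{colouring}. A colouring consists of elements $\sigma$ and $\varphi_i,\psi_i,\varphi_i',\psi_i'$, for $i\in[k]$, of $\Z_R$. The point has the following blocks.
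\begin{itemize}
\item For each $i$, a set $A_i$ of $2b$ blocks. Each shows $\varphi_i$, $\varphi_i'$ and one bit of the left string of $d_i$.
\item For each $i$, a set $B_i$ of $2b$ blocks. Each shows $\psi_i$, $\psi_i'$ and one bit of the right string of $d_i$.
\item For each $i$, a set $C_i$ consisting of one block, which shows $\sigma$ and $\varphi_i+\psi_i$.
\item Another $k$ blocks, each showing $\sigma$ and one bit of $\eta$.
\end{itemize}
The content of a block is written as a string $\xi$ of $\Theta(\lambda)$ bits and encoded as $(\xi,\xi^3)$. The number of coordinates is $\Theta(k\lambda^7)$. Every bit of $d$ and of $\eta$ is a coordinate, so there is an integer vector $\omega$ with
\[
\omega\cdot x=G(d)-\eta\qquad\text{for all }x\in\cX .
\]
Let $\cL=\omega^\perp$. The colours have no effect on membership in $\cL$. Their role is to make all but one way of assembling a gadget too expensive.

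\begin{lemma}\label{lem:small}
The set $\cX$ is generated by an integral dynamic program of size $O(kbR^2)$.
\end{lemma}

\begin{proof}
The root chooses $\sigma$. The corresponding arc has a head $[i,\sigma]$ for each gadget and a head for each bit of $\eta$. The node $[i,\sigma]$ chooses $\rho=\varphi_i+\psi_i$, outputs the block of $C_i$, and leads to a node $[i,C,\rho]$. That node chooses $\varphi_i$, by an arc with heads $[i,A,\varphi_i]$ and $[i,B,\rho-\varphi_i]$.

The node $[i,A,\varphi_i]$ chooses $\varphi_i'$, by an arc with a new head for each block of $A_i$. The node $[i,B,\psi_i]$ is treated in the same way. Finally, each node responsible for one bit has two arcs to a private sink, which output its block.

Distinct heads of an arc are responsible for disjoint sets of blocks, so the program is integral. Each gadget contributes size $O(bR^2)$, and the rest has size $O(kR)$. $\blacksquare$
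\end{proof}

\begin{lemma}\label{lem:rigid}
If a binary integral dynamic program with $N<R^3/4$ arcs generates $\cY=\cX\setminus\cL$, then there is a certificate system with at most $2N/R^2$ boxes.
\end{lemma}

\begin{proof}
By a \emph{form} we mean one of $\sigma,\varphi_j,\psi_j,\varphi_j+\psi_j,\varphi_j',\psi_j'$. Call an arc $e$ \emph{wasteful} if, for some $i$, the forms $\varphi_i$ and $\psi_i$ are constant on $\cY_e$, and so is some form other than $\varphi_i,\psi_i,\varphi_i+\psi_i$. Call $e$ an \emph{$i$-split} if $\{V_1,V_2\}=\{A_i,B_i\}$. By (P2), $\varphi_i$ and $\psi_i$ are constant on $\cY_e$ for every $i$-split $e$.

Say that $e$ \emph{agrees} with a colouring if some point of $\cY_e$ has that colouring. A wasteful arc fixes three independent forms, so it agrees with a uniformly random colouring with probability at most $R^{-3}$. A split agrees with probability at most $R^{-2}$. Hence we can fix a colouring that agrees with no wasteful arc and with at most $2N/R^2$ splits.

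For each agreeing $i$-split $e$, put a box $D\times D'$ into $\cB_i$. Here $D$ consists of the left strings that occur on $A_i$, together with the fixed colours $\varphi_i,\varphi_i'$, in some point of $\cY_e$. The set $D'$ is defined in the same way from $B_i$. We show that these boxes form a certificate system.

Let $G(d)\ne\eta$. The point given by $d$, $\eta$ and the fixed colouring lies in $\cY$, so it is generated by a hyperpath $P$. All arcs of $P$ agree with the colouring, so none is wasteful. Fix $i$, and let $e$ be the arc of $P$ given by Lemma~\ref{lem:key} for $A_i,B_i,C_i$ with labels $\varphi_i,\psi_i,\varphi_i+\psi_i$. These three are then the only forms that are constant on $\cY_e$. This has three consequences.
\begin{itemize}
\item No block is constant on $\cY_e$, since each block shows $\sigma$, some $\varphi_j'$ or some $\psi_j'$. By Lemma~\ref{lem:product}, $\var(u)=V_1\cup V_2$.
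\item By (P2), all blocks showing $\sigma$ lie in one part. The same holds for the blocks of each $A_j$, which show $\varphi_j'$, and for those of each $B_j$, which show $\psi_j'$.
\item For $j\ne i$, the sets $A_j,B_j,C_j$ lie in the same part. Otherwise one of them lies in a part containing neither of the others, and its label is constant by (P2).
\end{itemize}

Let $K_i$ be the set of blocks outside $A_i\cup B_i$. We have shown that each of $A_i$, $B_i$ and $K_i$ lies within one part. By the first claim of Lemma~\ref{lem:key}, $V_1$ and $V_2$ are two of these three sets. So either $e$ is an $i$-split, or some node of $P$ has $\var=K_i$. For $i\ne j$, the sets $K_i$ and $K_j$ intersect and neither contains the other. By (P1), the second alternative therefore occurs for at most one $i$.

For every other $i$, select the box of the $i$-split just found. It contains $d_i$. The heads of these splits have disjoint non-empty sets $\var$, so none of them lies below another in $P$. We may therefore exchange the hyperpaths below them independently. An exchange below the head with $\var=A_i$ changes only the blocks of $A_i$, and it can produce any string of $D$. The same holds for $B_i$ and $D'$. Thus every replacement inside the selected boxes gives a point of $\cY$ with the same $\eta$, and so has weight different from $\eta$. $\blacksquare$
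\end{proof}

\begin{proof}[of Theorem~\ref{th:main}(b)]
Take the largest $k$ for which the construction has at most $n$ coordinates, and pad it with zero coordinates. Then $n=\Theta(k\lambda^7)$. By Lemma~\ref{lem:small}, $\cX$ has an integral program of size $s=O(k\lambda^6R^2)=O(k^{11}\lambda^6)$, which is at most $n^{11}$.

Consider an integral program for $\cX\setminus\cL$, and let $N$ be the number of arcs after making it binary. Either $N\ge R^3/4$, or Lemma~\ref{lem:rigid} and Theorem~\ref{th:boxes} give $2N/R^2>k^4/\lambda^{33}$. In both cases the size of the program is at least
\[
N\ge\frac{k^4R^2}{2\lambda^{33}}=\Omega\Big(\frac{k^3}{\lambda^{39}}\,s\Big)=\Omega\Big(\frac{n^3}{\log^{60}n}\,s\Big).\qquad\blacksquare
\]
\end{proof}

\section{Applications}\label{sec:app}

\subsection{The Second Round of the MPS Scheme}

To prove Theorem~\ref{th:game} we build a game whose leastcore is a segment in the direction $\omega$. We identify coalitions with their incidence vectors.

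\begin{proof}[of Theorem~\ref{th:game}]
Take the hard instance on $\lfloor n/2\rfloor$ coordinates, and regard coordinate $i$ as a player of weight $\omega_i$. We have $\sum_i|\omega_i|<2^{2k}$. For each $0\le j<2k$, add two players of weight $2^j$ and two of weight $-2^j$. Add one player who makes the total weight zero, and pad to $n$ players with players of weight zero. Extend the points of $\cX$ by zeros. We keep the notation $\omega$ for the extended weight vector and $\cL$ for $\omega^\perp$.

We claim that $\cL$ is spanned by coalitions. Let $y$ be orthogonal to all coalitions of weight zero. The coalitions with weights $(2^j,-2^j)$ and $(2^j,2^j,-2^{j+1})$ show that $y$ is a multiple of $\omega$ on the added players of weight $\pm2^j$. Every other player $i$ forms a coalition of weight zero with the binary expansion of $-\omega_i$. So $y$ is a multiple of $\omega$, which proves the claim.

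Let $\cS$ consist of $n-1$ coalitions forming a basis of $\cL$, their complements, $\emptyset$ and $[n]$. All of these lie in $\cL$. Define
\[
\nu(S)=\begin{cases}|S|&\text{if }S\in\cS,\\ |S|-1&\text{if }S\in\cX\setminus\cS,\\ |S|-2&\text{otherwise.}\end{cases}
\]
The minimum excess coalition problem at $x$ is formulated by the union of three programs, generating $\cS$, $\cX$ and $\{0,1\}^n$. Their objectives are $|S|-x(S)$ minus $0$, $1$ and $2$ respectively. The first and third have size $O(n)$, so the total size is $s=O(k\lambda^6R^2)=O(n^{11})$.

The all-ones vector $\mathbf 1$ lies in the core. At every imputation, the excesses of two complementary members of $\cS$ sum to zero. So the optimal minimum excess is $0$, and every point of the leastcore has excess $0$ on all of $\cS$. Hence the leastcore lies on the line $\mathbf 1+\R\omega$. It contains $\mathbf 1+\varepsilon\omega$ for all small $|\varepsilon|$, because coalitions outside $\cS$ have excess at least $1$ at $\mathbf 1$. The fixed coalitions are therefore exactly those in $\cL$.

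Now take any allocation $x$ and any integral formulation $(H,g,c)$ of $\max\{\nu(S)-x(S):S\notin\cL\}$. Adding $(x-\mathbf 1)\cdot g(P)$ to $c(P)$ turns the objective into $\nu(S)-|S|$. Its maximizers outside $\cL$ are exactly the points of $\cX\setminus\cL$. At each node, keep only the arcs that begin a best hyperpath from that node, and then delete unreachable nodes. The remaining hyperpaths from the root are exactly the optimal ones. So the remaining program is integral and generates $\cX\setminus\cL$, and the bound in the proof of Theorem~\ref{th:main}(b) applies. $\blacksquare$
\end{proof}

\subsection{A Single Congruency Constraint}

\begin{proof}[of Theorem~\ref{th:cong}]
The upper bound is Lemma~\ref{lem:mod}. For the lower bound, use three blocks, encoded by unit vectors, that show
\[
(\varphi,r_1),\qquad(\psi,r_2),\qquad(\varphi+\psi,r_3),
\]
for arbitrary $\varphi,\psi\in\Z_R$ and $r_1,r_2,r_3\in\Z_p$. The root chooses $\varphi$ and $\psi$ by one of $R^2$ arcs with three heads. Each of the $3R$ possible heads then chooses its residue. This program is integral and has size $O(R^2+Rp)=O(R^2)$.

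The condition $r_1+r_2+r_3\equiv0\pmod p$ is a linear congruence in the coordinates. It leaves a set $\cY$ of $p^2R^2$ points, on which any two blocks determine the third. Apply Lemma~\ref{lem:key} to a binary program for $\cY$, with each block as its own label. Every point is then generated through an arc $e$ with $|\cY_e|=1$. So there are at least $p^2R^2$ arcs. $\blacksquare$
\end{proof}

\section{Conclusion and Future Work}

In the model of K\"onemann and Toth, the worst-case cost of a congruency constraint is a factor of $\Theta(p^2)$. The worst-case cost of avoiding a subspace is a factor of $n^3$, up to logarithms, and it can already be incurred in the second round of the MPS Scheme. These are bounds on the size of formulations. An algorithm may find a best unfixed coalition without generating all unfixed coalitions, and our results do not bound its running time.

Three questions remain. If every arc has one head, then the proof of Theorem~\ref{th:main}(a) gives a factor of $O(n^2)$, and we do not know whether this is tight. Our hard programs have size close to $n^{11}$, and the factor may be smaller for programs of nearly linear size. Finally, integral dynamic programs yield extended formulations~\cite{MRC}, so one can ask whether general linear programs avoid a subspace at less than cubic cost.

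\end{document}
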